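# Caterpillars on a Deadline: The Price of Not Branching in Test-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that may return to earlier partial solutions can be modeled as a Markov chain with rewinding. Azarmehr, Behnezhad and Ghafari (2026) proved that the expected number of generations needed to reach a target is minimized by a non-branching algorithm, whose search tree is a caterpillar. In practice the number of generations is capped, and one asks for the probability of success.

We study how far their theorem extends to a hard budget $B$. On some chains, tree search succeeds with probability $1-o(1)$ and every caterpillar with probability $o(1)$. We prove that the worst-case ratio of the two success probabilities is $\ln B\pm O(1)$.

If the caterpillar receives $K$ times the budget, the worst-case ratio when success is rare is $\ln\frac{K}{K-1}$. When failure is rare, the same constant is the worst-case ratio of the error exponents. In both regimes, branching becomes unnecessary exactly at $K=e/(e-1)\approx1.58$.

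## 1 Introduction

Test-time algorithms such as Tree of Thoughts (Yao et al., 2023) grow a tree of partial solutions and choose which one to extend next. Azarmehr, Behnezhad and Ghafari (2026) describe this by a Markov chain with rewinding, in which each step picks an observed state and draws a successor of it. They show that branching does not help to minimize the expected number of steps to a target. Their optimal algorithm, Caterpillar of Thoughts (CaT), holds one state, draws from it, and moves only when the new state is better.

Deployed systems usually have a cap on the number of generations and are judged by their success rate. The motivating question of that paper and its experiments are also of this kind. Under a cap, the ranking of two states depends on the time left. A long but promising route is the better one early and is worthless later, so it can pay to try it and then fall back. A caterpillar cannot fall back. *How much does this cost under a hard budget, and how much extra budget recovers the loss?*

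### 1.1 Our Contributions

Let $p_B$ be the largest probability with which a rewinding algorithm reaches the target within $B$ steps. Let $c_N$ be the largest probability with which a non-branching algorithm does so within $N\ge B$ steps. Throughout,
$$
\Delta=N-B,\qquad \Lambda=\sum_{t=1}^{B}\frac1{\Delta+t}.
$$
If $N=B$, then $\ln B\le\Lambda\le\ln B+1$. If $N=\lceil KB\rceil$ for a fixed $K>1$, then $\Lambda\le\ln\frac K{K-1}$, with equality in the limit $B\to\infty$.

**The Price of Not Branching:** The best non-branching algorithm is a version of CaT that watches the clock. It compares states by $c_m(x)$, the best non-branching success probability from $x$ with $m$ steps left.

> **Algorithm 1** Caterpillar of Thoughts with a budget
>
> **Input:** an initial state $x_0$ and a budget $N$.
>
> Set $x^*\gets x_0$. For $m=N-1,\dots,0$:
>
> 1. Draw a successor $y$ of $x^*$.
> 2. If $c_m(y)>c_m(x^*)$, set $x^*\gets y$.

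Our main result determines its worst-case approximation ratio up to an additive constant.

**Theorem 1.1.** *Every chain satisfies $p_B\le(\ln B+2)\,c_B$. For every $B\ge2$, some chain satisfies $c_B>0$ and $p_B\ge(\ln B-O(1))\,c_B$. There are also chains with $p_B\to1$ and $c_B\to0$ as $B\to\infty$.*

**The Lower Bound:** One construction covers every pair of budgets and every level of success. It applies to all *caterpillar algorithms*, which may inspect many children of a node before committing to one.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. For all $N\ge B\ge1$ and $\ell>0$, there is a chain with $O(B)$ states on which every caterpillar algorithm with budget $N$ succeeds with probability at most $1-e^{-\ell}$, while*
$$
p_B\ge\Big(1-\frac{C}{\Lambda(\Delta+1)^{1/4}}\Big)\big(1-e^{-\Lambda\ell}\big).
$$

**Matching Upper Bounds:** The factor $\Lambda$ in this example is optimal both when success is rare and when failure is rare.

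**Theorem 1.3.** *For every chain and all $N\ge B$,*
$$
p_B\le(\Lambda+p_B)\,c_N\qquad\text{and}\qquad p_B\le\Lambda\ln\frac1{1-c_N}.
$$

**Theorem 1.4.** *Fix $K>1$ and let $N=\lceil KB\rceil$. If $\ell\ge1$ and $1-c_N\ge e^{-\ell}$, then*
$$
\ln\frac1{1-p_B}\le\Big(\ln\frac K{K-1}+O_K\big(\ell^{-1/2}+B^{-1/2}\big)\Big)\,\ell .
$$

Since $\ln\frac K{K-1}=1$ at $K=e/(e-1)$, we obtain a threshold.

**Corollary 1.5.** *Fix $K>1$ and let $N=\lceil KB\rceil$.*

1. *If $K<e/(e-1)$, there are chains with $c_N<p_B$ and $B$ arbitrarily large. Here $p_B$ can be arbitrarily close to $0$, or arbitrarily close to $1$.*
2. *If $K>e/(e-1)$, there is $\delta>0$ such that $c_N\ge p_B$ whenever $p_B\le\delta$, and whenever $p_B\ge1-\delta$ and $B\ge1/\delta$.*
3. *If $K\ge5/2$, then $c_N\ge p_B$ for every chain and every $B$.*

**Graded Solutions:** Suppose each state has a score $q(x)\in[0,1]$, and an algorithm earns the largest score it observes. Then no constant factor in the budget closes the gap.

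**Theorem 1.6.** *The expected score of any rewinding algorithm with budget $B$ is at most $1+\Lambda$ times that of the best non-branching algorithm with budget $N$. For $N=\lceil KB\rceil$ with $K>1$ fixed, the resulting constant $1+\ln\frac K{K-1}$ is optimal, even for caterpillar algorithms.*

| Objective | Caterpillar's budget | Worst-case advantage of branching |
|---|---|---|
| Expected steps (Azarmehr et al.) | unlimited | $1$ |
| Success probability | $B$ | $\ln B\pm O(1)$ |
| Success probability, as $p_B\to0$ | $KB$ | $\ln\frac K{K-1}$ |
| Error exponent, as $p_B\to1$ | $KB$ | $\ln\frac K{K-1}$ |
| Expected best score | $KB$ | $1+\ln\frac K{K-1}$ |

*Table 1. The last three rows are limits as $B\to\infty$.*

**What Remains Open:** We conjecture that $1-p_B\ge(1-c_N)^{\Lambda}$ always holds. This would make Theorem 1.2 sharp at intermediate success probabilities too, and would replace $5/2$ by $e/(e-1)$ in Corollary 1.5. We do not prove it.

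## 2 Preliminaries

**The Formal Model:** We are given a finite, fully observable Markov chain $(\Omega,P)$, an initial state $x_0$, and a target $z\ne x_0$. We write $\mathbb E_y$ for expectation over $y\sim P(x,\cdot)$, and $a_+=\max(a,0)$.

**Definition 2.1 (Algorithms).** A *rewinding algorithm* grows a tree whose root has state $x_0$. In each step it *expands* a node of its choice. If that node has state $x$, it receives a new child with a fresh state drawn from $P(x,\cdot)$.

The algorithm is *non-branching* if it always expands the newest node or that node's parent. It is a *caterpillar algorithm* if all expanded nodes lie on one path starting at the root.

Every non-branching algorithm is a caterpillar algorithm. We may assume that algorithms use their whole budget.

After drawing $y$ from $x$, a non-branching algorithm must continue from one of these two states. Backward induction therefore gives
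$$
c_0(x)=\mathbf 1[x=z],\qquad c_{m+1}(x)=\mathbb E_y\max\{c_m(x),c_m(y)\},
$$
and Algorithm 1 attains $c_N=c_N(x_0)$. For graded solutions we use the same recursion with $c_0=q$. Then $c_N(x_0)$ is the expected score of the last state held by Algorithm 1.

In both cases $c_m(x)$ is nondecreasing in $m$. We set $c_m=0$ for $m<0$, so that for **every integer** $m$,
$$
c_{m+1}(x)\ge\mathbb E_y\max\{c_m(x),c_m(y)\}.\tag{1}
$$

For the target problem, let $F_m(x)=1-c_m(x)$. We need one regularity property, proved in Appendix B.

**Lemma 2.2.** *If $F_N(x_0)\ge e^{-\ell}$, then $F_m(x_0)\ge e^{-\ell m/N}$ for $0\le m\le N$.*

## 3 The Success Probability

### 3.1 The Upper Bound

We prove Theorem 1.3 and the upper bound of Theorem 1.6 together. The target problem is the case $q=\mathbf 1_z$.

The proof gives each node a credit for each future step. Expanding a node at step $t$ spends its credit for step $t$. In expectation, this will cover all the credit that the child has in excess of its parent.

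**Definition 3.1 (Schedules and Credits).** A *schedule from time $t$* is a random nondecreasing sequence $D=(D(s))_{s\ge t}$ with values in $\{1,\dots,N\}$. The *credit* of a state $x$ at time $s$ is
$$
r_{x,D}(s)=\mathbb E\left[\frac{c_{B-s+D(s)}(x)}{D(s)}\right].
$$

After step $s$ the rewinding algorithm has $B-s$ steps left. The credit gives the non-branching algorithm $D(s)$ more steps than that, and measures its value per extra step. It depends only on the distribution of $D$, and it vanishes for $s>B+N$.

The main step is to choose the child's schedule.

**Lemma 3.2.** *For every state $x$ and schedule $D$ from time $t$, there is a schedule $D'$ from time $t+1$ such that*
$$
\mathbb E_y\sum_{s>t}\big(r_{y,D'}(s)-r_{x,D}(s)\big)_+\le r_{x,D}(t).
$$

*Proof.* We construct $D'$ together with an auxiliary sequence $R$. Set $R(t)=D(t)$. For $s=t+1,t+2,\dots$ in turn, define
$$
D'(s)=R(s-1),\qquad A_s=\{y: r_{y,D'}(s)>r_{x,D}(s)\},\qquad a_s=P(x,A_s).
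$$
The set $A_s$ is not random, since credits are expectations. Using an independent coin, set $R(s)=D(s)$ with probability $a_s$, and $R(s)=R(s-1)$ otherwise.

By induction $R(s-1)\le D(s-1)\le D(s)$. Hence $R$ is nondecreasing and $D'$ is a schedule.

By (1), for every integer $m$,
$$
c_{m+1}(x)\ge\sum_{y\in A_s}P(x,y)\,c_m(y)+(1-a_s)\,c_m(x).
$$
Substitute $m=B-s+R(s-1)$, divide by $R(s-1)$, and take expectations:
$$
r_{x,R}(s-1)\ge\sum_{y\in A_s}P(x,y)\,r_{y,D'}(s)+(1-a_s)\,r_{x,D'}(s).
$$
The definition of $R(s)$ gives
$$
r_{x,R}(s)=a_s\,r_{x,D}(s)+(1-a_s)\,r_{x,D'}(s).
$$
Subtracting, we obtain
$$
r_{x,R}(s-1)-r_{x,R}(s)\ge\mathbb E_y\big(r_{y,D'}(s)-r_{x,D}(s)\big)_+ .
$$
Summed over $s>t$, the left side telescopes to $r_{x,R}(t)=r_{x,D}(t)$. ∎

Next, the credit that a node holds beyond the deadline covers its score. This is where monotonicity of schedules is needed.

**Lemma 3.3.** *For every state $x$ and schedule $D$ from a time $t\le B+1$, we have $\sum_{s>B}r_{x,D}(s)\ge q(x)$.*

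*Proof.* Fix an outcome of $D$. Let $k\ge0$ be the smallest integer with $D(B+k+1)\le k$. Since $1\le D\le N$, we have $1\le k\le N$.

For $1\le i\le k$, minimality gives $D(B+i)\ge i$, and monotonicity gives $D(B+i)\le k$. Therefore
$$
\frac{c_{D(B+i)-i}(x)}{D(B+i)}\ge\frac{q(x)}k .
$$
Add these $k$ terms and take expectations. All other terms are nonnegative. ∎

**Theorem 3.4.** *Let $Q$ be the largest score observed by a rewinding algorithm in $B$ steps, and let $\bar c=\frac1N\sum_{m=0}^{N-1}c_m(x_0)$. Then*
$$
\mathbb E\,(Q-\bar c)_+\le\Lambda\,c_N(x_0).
$$

*Proof.* Give the root the deterministic schedule $D(s)=\min\{\Delta+s,N\}$ from time $1$. Its credit is $c_N(x_0)/(\Delta+s)$ at a time $s\le B$, and $c_{N-i}(x_0)/N$ at time $B+i$.

When a node $v$ is expanded at step $t$, apply Lemma 3.2 to its state and to its schedule restricted to $s\ge t$. Give the resulting schedule to the child. Write $r_u$ for the credit of node $u$, and let
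$$
\Phi_t=\sum_{s>t}\max_u r_u(s),
$$
where $u$ ranges over the nodes present after step $t$.

If step $t$ expands $v$ and creates $v'$, then
$$
\Phi_t\le\Phi_{t-1}-r_v(t)+\sum_{s>t}\big(r_{v'}(s)-r_v(s)\big)_+ .
$$
By Lemma 3.2, $\Phi$ is a supermartingale. Thus
$$
\mathbb E\,\Phi_B\le\Phi_0=\Lambda c_N(x_0)+\bar c.
$$
Finally, $\Phi_B\ge Q$ by Lemma 3.3, and $\Phi_B\ge\bar c$ because the root is still present. Hence $\Phi_B-\bar c\ge(Q-\bar c)_+$. ∎

Since $\bar c\le c_N(x_0)$, this gives $\mathbb E\,Q\le(1+\Lambda)c_N(x_0)$, the upper bound of Theorem 1.6.

*Proof of Theorem 1.3.* For $q=\mathbf 1_z$, Theorem 3.4 reads
$$
p_B(1-\bar c)\le\Lambda c_N.\tag{2}
$$
The first claim follows from $\bar c\le c_N$. The second is immediate if $c_N\in\{0,1\}$. Otherwise write $1-c_N=e^{-\ell}$. By Lemma 2.2,
$$
1-\bar c\ge\frac1N\sum_{m=0}^{N-1}e^{-\ell m/N}\ge\int_0^1e^{-\ell u}\,du=\frac{c_N}{\ell}.
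$$
With (2), this gives $p_B\le\Lambda\ell$. ∎

### 3.2 The Necessity of Branching

The root's credit suggests an extremal chain. At step $t$ there should be a route that succeeds with probability about $c_N/(\Delta+t)$ per draw and is about to expire. A tree can try each route just before it expires, whereas a caterpillar must pick one. We group the steps into blocks so that finding the right route takes little time.

*Proof of Theorem 1.2.* Let $k=\lceil B^{1/4}\rceil$ and $t_i=\min\{i^4,B\}$ for $0\le i\le k$. The chain consists of:

- the initial state $x_0$;
- states $a_1,\dots,a_k$;
- a deterministic path $w_{B-1}\to\dots\to w_0=z$;
- a dead state $\bot$.

Both $z$ and $\bot$ are absorbing. We set
$$
P(x_0,a_i)=\frac1{2i(i+1)},\qquad P(a_i,w_{B-t_i})=h_i:=1-e^{-\ell/(\Delta+t_i)},
$$
and send all remaining probability from $x_0$ and $a_i$ to $\bot$.

**Caterpillars.** A caterpillar algorithm expands at most one child of the root. Condition on the history when it selects this child, and suppose the child has state $a_i$. Walking from $w_{B-t_i}$ to $z$ takes $B-t_i$ steps. So one of the first $N-(B-t_i)=\Delta+t_i$ draws from this child must enter the path. This has probability
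$$
1-(1-h_i)^{\Delta+t_i}=1-e^{-\ell}.
$$

**A branching algorithm.** Block $i$ consists of the $b_i=t_i-t_{i-1}$ steps $t_{i-1}+1,\dots,t_i$. In block $i$, draw from the root until $a_i$ appears, and then draw from $a_i$ until the block ends. Once the path is entered, follow it. An entry during block $i$ reaches $z$ by step $t_i+(B-t_i)=B$.

Sample in advance the independent geometric waiting times $G_i$ for $a_i$. They have mean $2i(i+1)\le4i^2$. Given these times, the algorithm fails with probability $e^{-\ell X}$, where
$$
X=\sum_{i=1}^k\frac{(b_i-G_i)_+}{\Delta+t_i}\in[0,\Lambda].
$$

Let $u_i=\Delta+t_{i-1}+1$. We have $b_i\le4i^3$, and $u_i\ge\Delta+i^4/8$ because $(i-1)^4+1\ge i^4/8$. Block $i$ contributes at most $b_i/u_i$ to $\Lambda$. Hence
$$
\Lambda-\mathbb EX\le\sum_{i=1}^k\Big(\frac{b_i^2}{u_i^2}+\frac{4i^2}{u_i}\Big)\le132\sum_{i\ge1}\frac{i^2}{\Delta+i^4/8}\le\frac{C}{(\Delta+1)^{1/4}}.\tag{3}
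$$
For the last step, split the sum at $i=(\Delta+1)^{1/4}$ and use $\Delta+i^4/8\ge\max\{\Delta+1,i^4\}/8$.

By concavity, $1-e^{-\ell X}\ge\frac X\Lambda(1-e^{-\ell\Lambda})$. Taking expectations and using (3) completes the proof. ∎

*Proof of Theorem 1.1.* Let $N=B$. The upper bound follows from Theorem 1.3 and $\Lambda\le\ln B+1$.

In the chain above, $c_B>0$ because $x_0\to a_k\to z$ has positive probability. As $\ell\to0$, Theorem 1.2 gives $\liminf p_B/c_B\ge\Lambda-C$. Taking instead $\ell=(\ln B)^{-1/2}$ gives $c_B\to0$ and $p_B\to1$. ∎

Adding one route with a small guaranteed score gives the lower bound of Theorem 1.6. The details are in Appendix B.

## 4 The Failure Probability

Theorem 1.3 says little about the failure probability when it is very small. For that regime we use potentials that certify that the target has not been reached.

**Definition 4.1 (Barriers).** For $\rho>0$, a function $Z:\Omega\to(0,\infty)$ is a *$\rho$-barrier* if $Z(z)\le1$ and, for all $x$,
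$$
\mathbb E_y\min\{Z(x),Z(y)\}\ge e^{-\rho}Z(x).
$$

If $0<Y\le Z(x)$, then $\min\{Y,Z(y)\}\ge\frac Y{Z(x)}\min\{Z(x),Z(y)\}$. A barrier therefore satisfies
$$
\mathbb E_y\min\{Y,Z(y)\}\ge e^{-\rho}\,Y.\tag{4}
$$

**Lemma 4.2.** *For $\rho>0$ and $0\le\theta<1$, both*
$$
Z_{\rho,\theta}(x)=\max_{m\le N}\,(F_m(x)-\theta)_+\,e^{\rho(m+1)}
\quad\text{and}\quad
I_\rho(x)=(e^\rho-1)\sum_{m<N}e^{\rho m}F_m(x)
$$
*are $\rho$-barriers. Here $m$ also ranges over the negative integers.*

*Proof.* We have $F_m(z)=\mathbf 1[m<0]$, so $Z_{\rho,\theta}(z)\le1$ and $I_\rho(z)=1$. By (1),
$$
\mathbb E_y\min\{F_{m-1}(x),F_{m-1}(y)\}\ge F_m(x).\tag{5}
$$
Let $m$ attain the maximum in $Z_{\rho,\theta}(x)$. Using the index $m-1$ for both states gives
$$
\min\{Z_{\rho,\theta}(x),Z_{\rho,\theta}(y)\}\ge\big(\min\{F_{m-1}(x),F_{m-1}(y)\}-\theta\big)e^{\rho m}.
$$
By (5), the right side has expectation at least $e^{-\rho}Z_{\rho,\theta}(x)$.

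For $I_\rho$, take the minimum term by term and apply (5):
$$
\mathbb E_y\min\{I_\rho(x),I_\rho(y)\}\ge(e^\rho-1)\sum_{m<N}e^{\rho m}F_{m+1}(x)\ge e^{-\rho}I_\rho(x).\qquad∎
$$

### 4.1 The Optimal Error Exponent

In the chain of Section 3.2, the success rate at step $t$ is about $\ell/(\Delta+t)$. To match it, we use a sequence of barriers with decreasing rates.

*Proof of Theorem 1.4.* Set
$$
\varepsilon=\max\{\ell^{-1/2},B^{-1/2}\},\qquad d_i=(1+\varepsilon)^i(\Delta+1).
$$
Let $k\ge1$ be the smallest integer with $d_k\ge N+1$. Put $\eta=e^{-\ell}/k$ and $L=\ln(2/\eta)=\ell+\ln(2k)$. For $0\le i<k$ define
$$
\rho_i=L/d_i,\qquad\theta_i=e^{-\ell}-(i+1)\eta,\qquad Z_i(x,t)=e^{-\rho_i(B-t)}Z_{\rho_i,\theta_i}(x).
$$

Fix a rewinding algorithm. We divide its run into phases. Phase $i$ will begin at a time $t$ when
$$
Z_i(x,t)\ge2\quad\text{for every observed state }x.\tag{6}
$$
This holds for $i=t=0$, since the index $m=N$ gives $Z_0(x_0,0)\ge\eta e^{L}=2$.

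**One phase.** Begin phase $i$ with $Y=2$. When step $t$ draws a state $y$, replace $Y$ by $\min\{e^{\rho_i}Y,\,Z_i(y,t)\}$. Then $Y\le Z_i(x,t)$ for all observed $x$, and $Y$ is a submartingale by (4).

Let $T=2e^{\varepsilon L}$. End the phase as soon as $Y\le1$, or $Y\ge T$, or $t=B$. Call it *good* if it ends with $Y>1$. The final value of $Y$ is at most $Te^{\rho_i}$. Conditionally on the past, optional stopping gives $2\le1+Te^{\rho_i}\Pr[\text{good}]$, so
$$
\Pr[\text{good}]\ge\tfrac12e^{-\varepsilon L-\rho_i}.\tag{7}
$$

**The next phase.** Suppose phases $0,\dots,i$ are good and phase $i$ ends at a time $t<B$. Then each of them ended with $Y\ge T$. Since $Y$ grows by at most a factor $e^{\rho_j}$ per step in phase $j$, that phase lasted at least $\varepsilon L/\rho_j=d_{j+1}-d_j$ steps. Thus $d_{i+1}\le d_0+t<N+1$, and so $i+1<k$.

For each observed $x$ there is an index $m\le N$ with $Ge^{\rho_id}\ge T$, where $G=F_m(x)-\theta_i>0$ and $d=m+1-(B-t)$. Let $\alpha=1/(1+\varepsilon)$, so that $\rho_{i+1}=\alpha\rho_i$. Since $G+\eta\ge G^\alpha\eta^{1-\alpha}$,
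$$
Z_{i+1}(x,t)\ge(G+\eta)e^{\alpha\rho_id}\ge\eta^{1-\alpha}T^\alpha=(2e^{-L})^{1-\alpha}(2e^{\varepsilon L})^\alpha=2.
$$
So (6) holds, and phase $i+1$ can begin.

**Conclusion.** If every phase is good, the run ends at time $B$ with $Y>1$. Since $Z_i(z,B)\le1$, the target has not been observed. There are at most $k$ phases, so (7) gives
$$
\ln\frac1{1-p_B}\le k\ln2+k\varepsilon L+\sum_{i<k}\rho_i\le k\ln 2+\Big(k\varepsilon+\frac2{\varepsilon(\Delta+1)}\Big)L .
$$
From $\frac{N+1}{\Delta+1}\le\frac K{K-1}$ and $\ln(1+\varepsilon)\ge\frac\varepsilon{1+\varepsilon}$ we get
$$
k\varepsilon\le(1+\varepsilon)\ln\frac K{K-1}+\varepsilon.
$$
In particular $k=O_K(\sqrt\ell)$ and $L=\ell+O_K(\sqrt\ell)$. Also $\frac2{\varepsilon(\Delta+1)}=O_K(B^{-1/2})$. Substituting proves the theorem. ∎

### 4.2 A Bound without Error Terms

A single barrier gives a weaker exponent, but with explicit constants. We use it for the intermediate range in Corollary 1.5.

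**Lemma 4.3.** *If $\Delta\ge1$, then $1-p_B\ge\frac\Delta N\,(1-c_N)^{B/\Delta}$.*

The proofs of this lemma and of the corollary are in Appendix B.

## A Comparison to Related Work

**Rewinding:** Markov chains with rewinding were introduced by Azarmehr, Behnezhad, Ghafari and Sudan (2026), for identifying a hidden initial state. The target problem, non-branching algorithms and CaT are due to Azarmehr, Behnezhad and Ghafari (2026). Algorithm 1 is the direct finite-horizon analogue of CaT. Earlier, Dumitriu, Tetali and Winkler (2003) and Janson and Peres (2012) minimized expected hitting times with several tokens and with restarts. These works do not compare branching and non-branching algorithms under a hard budget.

**Finite-Horizon Bandits:** The closest comparison we know concerns bandit policies that never return to an abandoned arm. For martingale rewards, such policies lose only a constant factor (Farias and Madan, 2011; Guha and Munagala, 2013). Without that assumption, Gupta et al. (2011, Appendix A.3) show that the loss is unbounded. Ma (2018) gives approximation algorithms with and without returns.

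We take from Gupta et al. the device of long deterministic paths, which turn one global budget into many deadlines. Success rates inversely proportional to the deadlines are the familiar equal-revenue construction.

The bandit results do not give our upper bounds. Playing an arm consumes its current state, whereas expanding a node keeps it and creates another option. A constant-factor loss at each level of the tree could compound exponentially in the depth. Lemma 3.2 shows that there is no such compounding.

**Failure Rates:** Lemma 2.2 is an instance of the "increasing failure rate average" property from reliability theory. Brown and Chaganty (1983) prove this property for first passage times of a class of monotone chains. Here the policy changes with the horizon, so we give a direct proof.

## B Omitted Proofs

*Proof of Lemma 2.2.* The case $m=0$ holds because $x_0\ne z$. For the rest, it suffices to show that $F_{m+1}(x)\le F_m(x)^{1+1/m}$ for all $x$ and $m\ge1$, since then $F_m(x)^{1/m}$ is nonincreasing.

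We use induction on $m$. For $y\sim P(x,\cdot)$ let
$$
U=\min\{F_m(x),F_m(y)\},\qquad W=\min\{F_{m-1}(x),F_{m-1}(y)\}.
$$
Then $\mathbb EU=F_{m+1}(x)$ and $\mathbb EW=F_m(x)$. It is enough to prove $U\le F_m(x)^{1/m}\,W$.

If $m=1$, this holds because $W\in\{0,1\}$, $U\le W$ and $U\le F_1(x)$. If $m\ge2$, the induction hypothesis gives $U^{(m-1)/m}\le W$. Multiply this by $U^{1/m}\le F_m(x)^{1/m}$. ∎

*Proof of the lower bound in Theorem 1.6.* In the chain of Section 3.2, the root moves to $\bot$ with probability more than $1/2$. Redirect probability $1/2$ to a new state $a_0$, which moves deterministically to a new absorbing state $g$. Let $c=1-e^{-\ell}$. Set $q(z)=1$, $q(g)=c$, and $q=0$ elsewhere.

A caterpillar algorithm expands at most one child of the root. Whichever child it picks, its expected score is at most $c$.

The branching algorithm uses its first $j=\lceil\sqrt B\rceil$ steps to look for $g$, and misses it with probability at most $2^{1-j}$. It then runs as before, with these $j$ steps removed from the blocks. This replaces $X$ by a variable $X'\ge X-j/\Delta$.

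With $p=\mathbb E(1-e^{-\ell X'})$, the expected score is at least
$$
p+(1-p)c-2^{1-j}c.
$$
Divided by $c$, this tends to $\mathbb EX'+1-2^{1-j}$ as $\ell\to0$. By (3), that quantity tends to $1+\ln\frac K{K-1}$ as $B\to\infty$. ∎

*Proof of Lemma 4.3.* The claim is trivial if $c_N=1$, and follows from Theorem 1.3 if $c_N=0$. Otherwise write $1-c_N=e^{-\ell}$, and set $\rho=\ell/\Delta$ and $w=e^\rho$.

Lemma 2.2 gives $w^mF_m(x_0)\ge w^{mB/N}$ for $0\le m<N$. By Bernoulli's inequality, $w^{B/N}-1\le\frac BN(w-1)$. Therefore
$$
I_\rho(x_0)\ge1+(w-1)\frac{w^B-1}{w^{B/N}-1}\ge J:=1+\frac NB(w^B-1).
$$

Run an optimal rewinding algorithm. Let $Y_t$ be the minimum of $J$ and the values $I_\rho(x)$ of all states observed by time $t$. By (4), $\mathbb EY_B\ge Jw^{-B}$. We have $Y_B\le1$ on success and $Y_B\le J$ always. Hence
$$
1-p_B\ge\frac{Jw^{-B}-1}{J-1}=\frac\Delta N\,w^{-B}.\qquad∎
$$

*Proof of Corollary 1.5.* Write $\lambda=\ln\frac K{K-1}$.

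1. Here $\lambda>1$. For fixed $\ell$ and large $B$, Theorem 1.2 gives
$$
p_B\ge1-e^{-\lambda\ell}-o(1)>1-e^{-\ell}\ge c_N.
$$
Large $\ell$ makes $p_B$ close to $1$. Small $\ell$ makes it close to $0$, since $p_B\le\lambda\ell$ by Theorem 1.3.

2. Here $\lambda<1$. If $p_B\le1-\lambda$, Theorem 1.3 gives $p_B\le c_N$.

   Next, choose $\ell_0\ge1$ and $B_0$ so that the coefficient of $\ell$ in Theorem 1.4 is at most $1$ for $\ell\ge\ell_0$ and $B\ge B_0$. Suppose $B\ge B_0$ and $c_N<1$. Applying that theorem with $\ell=\max\{\ell_0,\ln\frac1{1-c_N}\}$ gives $p_B\le\max\{1-e^{-\ell_0},c_N\}$. Thus $p_B>1-e^{-\ell_0}$ implies $p_B\le c_N$.

3. Here $\Delta/N\ge3/5$, $B/\Delta\le2/3$ and $\Lambda\le\ln(5/3)$. Let $F=1-c_N$. If $F\le(3/5)^3$, Lemma 4.3 gives $1-p_B\ge\frac35F^{2/3}\ge F$.

   Otherwise $F=e^{-\ell}$ with $0\le\ell<3\ln(5/3)$. On this interval, $\ell\ln(5/3)\le1-e^{-\ell}$. Indeed, the right side is concave, the two sides agree at $0$, and at the other endpoint
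$$
3\ln^2(5/3)<0.783<1-(3/5)^3.
$$
   Theorem 1.3 now gives $p_B\le\Lambda\ell\le c_N$. ∎
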